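# MINIMAX LINEAR RNN SCALING LAWS: WHEN WIDER MODELS REPLACE MORE TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scaling laws usually write the excess loss as a width term plus a data term, and solvable models take the data exponent from ordinary regression. We show that neither feature is intrinsic to next-token prediction. For the sketched linear RNN of Anonymous (2026), we determine the minimax risk over all learning algorithms as a function of the width $M$, the number of sequences $N$, and their length $P$. Let the innovation and transition spectra decay as $j^{-\alpha}$ and $j^{-r}$, and put $n=NP$ and $\beta=\alpha+2r$. When the innovations dominate the initial states, the law is

$$M^{1-\beta}+n^{-\min\{1,\,(\beta-1)/(1+2r)\}}+M^{-1/\alpha}n^{-(\alpha-1)/\alpha},$$

up to constants, or up to one logarithm for boundary exponents. Its data exponent always exceeds the regression exponent $(\beta-1)/\beta$, and it is parametric when $\alpha>2$. The third term couples width to data. When $2r>\alpha(2-\alpha)$, no additive law is correct even up to constants. Gradient descent attains the minimax law once the student matrix is softly tied to its transpose, whereas untied gradient descent loses a power of $n$. We also obtain the law for heavier-tailed initial states.

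## 1 Introduction

Pretraining budgets are commonly allocated by fitting a sum of two power laws, one in model size and one in tokens (Hoffmann et al., 2022; see also Kaplan et al., 2020). Regression with random features explains laws of this form (Maloney et al., 2022; Bordelon et al., 2024; Lin et al., 2024). If the signal in the $j$-th direction has energy $j^{-\beta}$, then width $M$ and $n$ reusable samples give excess risk $M^{1-\beta}+n^{-(\beta-1)/\beta}$ (Lin et al., 2025).

Anonymous (2026) carried this theory to sequences. A symmetric latent linear RNN generates trajectories, a Gaussian sketch reduces them to width $M$, and gradient descent (GD) fits a next-token predictor. Unless the initial states have a heavier spectral tail than the innovations, the regression bias and variance reappear with $n=NP$. Chen et al. (2026) study the same model under stationary evaluation and obtain the tuned rate $n^{-(\beta-1)/\beta}$ in that regime. Both works concern one algorithm. They leave open whether its law is the law of the learning problem.

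We show that it is not. In next-token prediction the outputs lie in the same space as the inputs, so one can compare the coefficient from input $j$ to output $i$ with the coefficient from input $i$ to output $j$. Under a power-law spectrum, one of the two is polynomially easier to estimate. A symmetric teacher makes them equal, and a sketch of width $M$ perturbs this equality at scale $M^{-1/2}$. Width therefore controls how much information passes from easy coefficients to hard ones, as well as what the student can represent.

We make three contributions.

1. **The minimax scaling law.** We give matching bounds in $M$, $N$ and $P$ for the teacher class of Anonymous (2026), in both of its spectral regimes. No relation between width and sample size is assumed. The lower bound covers all algorithms, including those that know the sketch.
2. **Weight tying changes the data exponent.** GD with a quadratic penalty on $B-B^\top$ attains the law. Untied GD with stable steps cannot beat the regression exponent on any teacher in the class, even with an oracle schedule, at widths up to the effective sample size. For a fully observed stationary process with $\alpha>2$, symmetry alone yields risk $O(1/n)$ in every dimension.
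3. **Width substitutes for data.** The law contains a product of powers of $M$ and $n$. We identify the phase in which this term destroys additivity, the resulting exchange rate between width and tokens, and the sequence length beyond which longer sequences stop helping.

**Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C$ depend only on the fixed parameters of Section 2.2. Between positive semidefinite matrices, $\asymp$ refers to the Loewner order. We write $\|D\|_G^2=\mathrm{Tr}(DGD^\top)$, use $\|\cdot\|$ for Euclidean and operator norms, and let $\mu_j$ denote the $j$-th largest eigenvalue.

## 2 Preliminary

### 2.1 Problem Setup

**Teacher and sketch.** The model is that of Anonymous (2026). There are $N$ independent trajectories

$$x_{i,p+1}=A_*x_{i,p}+\xi_{i,p+1}\in\mathbb R^d,\qquad p=0,\dots,P-1,$$

with independent $x_{i,0}\sim\mathcal N(0,\Sigma_0)$ and $\xi_{i,p}\sim\mathcal N(0,\Sigma_\xi)$. The data $\mathcal D$ consist of the tokens $u_{i,p}=Sx_{i,p}$, $0\le p\le P$. The sketch $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries. Put

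$$n=NP,\qquad H=\frac1P\sum_{p<P}\mathbb E\,x_{i,p}x_{i,p}^\top,\qquad G=SHS^\top,\qquad \Omega=S\Sigma_\xi S^\top.$$

**Risk.** A student $B\in\mathbb R^{M\times M}$ predicts $Bu_{i,p}$. Its position-averaged squared loss exceeds the irreducible loss $\frac12\mathrm{Tr}\,\Omega$ by

$$\mathcal R(B)=\tfrac12\|(BS-SA_*)H^{1/2}\|_F^2.$$

For the teacher class $\mathfrak T$ defined below, the minimax risk is

$$\mathfrak R(M,N,P)=\inf_{\widehat B}\ \sup_{(A_*,\Sigma_\xi,\Sigma_0)\in\mathfrak T}\mathbb E_{S,\mathcal D}\,\mathcal R(\widehat B),$$

where $\widehat B$ is any measurable function of $(S,\mathcal D)$.

**Tied WSD gradient descent.** Let $\widehat G=\frac1n\sum u_{i,p}u_{i,p}^\top$ and $\widehat C=\frac1n\sum u_{i,p+1}u_{i,p}^\top$, with sums over $i\le N$ and $p<P$. Given a tying weight $\widehat\Lambda\succeq0$, we run GD from $B_0=0$ on

$$\widehat J(B)=\frac1{2n}\sum_{i,p}\|u_{i,p+1}-Bu_{i,p}\|^2+\frac12\|B-B^\top\|_{\widehat\Lambda}^2.$$

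Writing $Z=B_{t-1}-B_{t-1}^\top$, the update is

$$B_t=B_{t-1}-\bar\gamma_t\big(B_{t-1}\widehat G-\widehat C+Z\widehat\Lambda+\widehat\Lambda Z\big),\qquad 
\bar\gamma_t=\gamma_t\min\Big\{1,\frac1{\gamma(\|\widehat G\|+4\|\widehat\Lambda\|)}\Big\}.$$

Here $\gamma_1,\dots,\gamma_L$ is a warmup–stable–decay (WSD) schedule with peak $\gamma$. The horizon is $R=\gamma L$, and we put $\lambda=1/R$. Taking $\widehat\Lambda=0$ gives untied GD.

### 2.2 Standing Assumptions

**Assumption 1 (Teacher class).** *Fix $0<\rho<1$, $0<2r<1$, and $\alpha,\theta>1$ with $\theta\ge\alpha-2r$. Fix also $C_{\rm sp}\ge4+2^\alpha+2^\theta$. A teacher belongs to $\mathfrak T$ if $A_*$, $\Sigma_\xi$ and $\Sigma_0$ have a common orthonormal eigenbasis, with eigenvalues satisfying $a_j\le\rho$ and*

$$a_jj^r/\rho,\quad \sigma_{\xi,j}j^\alpha,\quad \sigma_{0,j}j^\theta\ \in\ [C_{\rm sp}^{-1},C_{\rm sp}].$$

These are the spectral assumptions of Anonymous (2026), with the constants named. The eigenbasis is unknown to the learner. Regime I is $\theta\ge\alpha$, and Regime II is $\theta<\alpha$. To treat them together, define

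$$\vartheta=\min\{\alpha,\theta\},\qquad \delta=\alpha-\vartheta\in[0,2r],\qquad \beta_s=s+2r,\qquad h_x=x^{-\alpha}+P^{-1}x^{-\vartheta}\quad(x>0).$$

Summing geometric series gives $H\asymp\Sigma_\xi+\Sigma_0/P$. Thus the $j$-th eigendirection has averaged variance of order $h_j$.

**Assumption 2 (Sizes and schedule).** *We have $P\ge2$, and $M$, $n$ and $d/M$ exceed a sufficiently large constant. The schedule satisfies $0\le\gamma_t\le\gamma\le1$ and $\sum_t\gamma_t\ge c_{\rm s}R$ for a fixed $c_{\rm s}>0$.*

The last inequality holds whenever the stable phase occupies a fixed fraction of training.

## 3 Main result

We first bound the risk of tied GD by an approximation term, a bias term and a variance term. This step needs no spectral assumption.

**Proposition 3.1 (Risk bound for tied WSD-GD).** *Fix $S$, an orthonormal basis of $\mathbb R^M$, and a schedule as in Assumption 2. Let $\mathsf H=\mathrm{diag}(\mathsf h_j)$ and $\Lambda=\mathrm{diag}(\Lambda_j)$ be nonrandom and nonnegative, with $G\preceq C\mathsf H$. Let $\mathcal E$ be an event on which*

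$$\widehat G+\lambda I\succeq c(\mathsf H+\lambda I),\qquad \widehat\Lambda\asymp\Lambda,\qquad \sum_t\bar\gamma_t\asymp R.$$

*Then every nonrandom matrix $B^\circ$ satisfies*

$$\mathbb E[\mathcal R(B_L)\mathbf 1_{\mathcal E}\mid S]\lesssim
\underbrace{\mathcal R(B^\circ)}_{\rm Approx}
+\underbrace{\lambda\|B^\circ\|_F^2+\|B^\circ-B^{\circ\top}\|_\Lambda^2}_{\rm Bias}
+\underbrace{\frac1n\sum_{i,j}\frac{\Omega_{ii}\mathsf h_j}{\mathsf h_j+\lambda+\min\{\mathsf h_i,\Lambda_i\}}}_{\rm Var}.$$

The scaling law uses two spectral cutoffs and an effective sample size:

$$k=\max\{n^{1/(1+2r)},N^{1/(1+2r-\delta)}\},\qquad 
\kappa=(n/M)^{1/\alpha}+(N/M)^{1/\vartheta},\qquad 
n_*=\max\{N,n^{1/(1+\delta)}\}.$$

Its approximation, statistical and interaction terms are

$$\mathcal A=M^{1-2r}h_M,\qquad \mathcal S=\frac1n\sum_{j\le k}j^{1-\alpha},\qquad \mathcal I=\frac\kappa n.$$

Call the exponents *exceptional* if $\alpha-2r=s(\alpha-1)$ for some $s\in\{\alpha,\vartheta\}$.

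**Theorem 3.1 (Two-regime minimax scaling law).** *Under Assumptions 1 and 2, and for nonexceptional exponents,*

$$\mathfrak R(M,N,P)\asymp\mathcal A+\mathcal S+\mathcal I.$$

*For exceptional exponents the lower bound is unchanged, and the upper bound holds with an extra factor $\log n$.*

***Regime I: $\theta\ge\alpha$.*** *The three terms are*

$$\mathcal A\asymp M^{1-\beta_\alpha},\qquad 
\mathcal S\asymp\begin{cases}n^{-(\beta_\alpha-1)/(1+2r)},&\alpha<2,\\ n^{-1}\log n,&\alpha=2,\\ n^{-1},&\alpha>2,\end{cases}\qquad 
\mathcal I\asymp M^{-1/\alpha}n^{-(\alpha-1)/\alpha}.$$

***Regime II: $\alpha-2r\le\theta<\alpha$.*** *To these three terms one adds, respectively,*

$$\frac{M^{1-\beta_\theta}}P,\qquad 
\frac{N^{-(\beta_\theta-1)/(1+\beta_\theta-\alpha)}}P\,\mathbf 1_{\{\alpha<2\}},\qquad 
\frac{M^{-1/\theta}N^{-(\theta-1)/\theta}}P.$$

The upper bound is attained with the tying weight

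$$\widehat\Lambda=\epsilon f(\widehat G+\lambda I),\qquad \epsilon=\min\{1,M/n\},\qquad 
f(t)=\Big(t^{-\frac{\alpha-2r}\alpha}+(Pt)^{-\frac{\alpha-2r}\vartheta}\Big)^{-1}.\tag{1}$$

This weight uses the exponents, but neither the sketch nor the teacher's eigenbasis.

**Theorem 3.2 (Scaling law for tied WSD-GD).** *Suppose Assumptions 1 and 2 hold and use (1). Let $K$ be an integer with $1\le K\le c\min\{M,n_*\}$, for a sufficiently small $c$, and let $1\le Rh_K\le2$. For every teacher in $\mathfrak T$,*

$$\mathbb E\,\mathcal R(B_L)\lesssim K^{1-2r}h_K+\frac1n\sum_{j\le K}j^{1-\alpha}+\mathcal I,$$

*with an extra factor $\log n$ for exceptional exponents.*

**Theorem 3.3 (Untied GD keeps the regression exponent).** *Suppose Assumption 1 and the size conditions of Assumption 2 hold, and let $M\le n_*$. In Regime I this means $M\le n$. Run untied GD from zero with any number of steps and any step sizes in $[0,1/\|\widehat G\|]$. These may depend on the data, the sketch and the teacher. For every teacher in $\mathfrak T$, the output satisfies*

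$$\mathbb E\,\mathcal R(B)\gtrsim n^{-(\beta_\alpha-1)/\beta_\alpha}+P^{-1}N^{-(\beta_\vartheta-1)/\beta_\vartheta}.$$

The gain from tying does not require a common eigenbasis or any decay of $A_*$.

**Theorem 3.4 (Symmetry alone gives the parametric rate).** *Let $S=I_d$, and let the process be stationary. Suppose only that $A_*=A_*^\top$, $\|A_*\|\le\rho$, and $\mu_j(\Sigma_\xi)\le C_{\rm sp}j^{-\alpha}$ with $\alpha>2$. Use $\widehat\Lambda=\widehat G+\lambda I$ and a schedule as in Assumption 2 with $R\asymp n^{\alpha/(\alpha-1)}$. Then $\mathbb E\,\mathcal R(B_L)\lesssim1/n$, uniformly in $d$, $N$ and $P$.*

**Proof sketch.** Orthonormalize the sketched eigenvectors in spectral order. In these coordinates, all sketched covariances are comparable to diagonal matrices. The teacher's leading block becomes upper triangular, and its off-diagonal entries in row $i$ have mean square $O(i^{-2r}/M)$. We keep only the entries worth estimating and apply Proposition 3.1. For the lower bound $\mathcal S$, we perturb the teacher symmetrically inside dyadic spectral blocks. For $\mathcal I$, we reflect its eigenbasis so that the overlaps between the strongest sketched mode and the modes near $\kappa$ change, while the data barely change.

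### 3.1 Interpretations

**Why tying changes the exponent.** Take $i<j$. The entry $B_{ij}$ predicts a noisy output from a weak input, and estimating it costs risk of order $i^{-\alpha}/n$. The entry $B_{ji}$ predicts a quiet output from a strong input, and costs only $j^{-\alpha}/n$. An untied student pays for both, which totals $K/n$ over $K$ modes. A tied student pays only the smaller cost, which totals $n^{-1}\sum_{j\le K}j^{1-\alpha}$. For the Regime-I parameters used by Anonymous (2026), $\alpha=1.5$ and $r=0.2$, the data exponent rises from $0.47$ to $0.64$.

**Why width and data interact.** Sketched eigenvectors have inner products of order $M^{-1/2}$, so the sketched dynamics are only approximately symmetric. Ignoring the overlap between modes $1$ and $j$ costs $h_j/M$, and estimating it costs $1/n$. The term $\mathcal I$ accounts for the cheaper option at each $j$. A wider model has smaller overlaps and hence fewer coefficients to estimate.

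**Hidden states do not change the law.** The lower bound extends to every linear recurrent student $\sum_{q\le p}B^{(q)}u_{p-q}$, whatever its state dimension. At position $p\ge1$, its error contains $(B^{(0)}S-SA_*)\xi_p$, which is independent of the remaining terms. At position $0$ its error is $(B^{(0)}S-SA_*)x_0$. Since $H\asymp\Sigma_\xi+\Sigma_0/P$, its excess risk is at least $c\mathcal R(B^{(0)})$.

### 3.2 Optimal allocation

**Corollary 3.1 (Width, tokens and sequence length).** *Suppose the exponents are nonexceptional.*

*(i) In Regime I, there are nonnegative functions with $\mathfrak R\asymp\phi(M)+\chi(n)$ if and only if $2r<\alpha(2-\alpha)$.*

*(ii) In Regime I with $\alpha>2$, risk of order at most $\varepsilon$ is attainable if and only if*

$$M\gtrsim\varepsilon^{-1/(\beta_\alpha-1)},\qquad n\gtrsim\varepsilon^{-1},\qquad Mn^{\alpha-1}\gtrsim\varepsilon^{-\alpha}.$$

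*(iii) Let $M\ge n$. Unless $\theta<\alpha<2$, the order of $\mathfrak R$ depends only on $n$. If $\theta<\alpha<2$, put $P_*=n^{\delta/(1+2r)}$. Then*

$$\mathfrak R\asymp n^{-(\beta_\alpha-1)/(1+2r)}\max\big\{1,(P_*/P)^{(2-\alpha)/(1+2r-\delta)}\big\}.$$

For example, take $\alpha=3$ and $r=1/4$. The narrowest model that can reach risk $\varepsilon$ has width $\varepsilon^{-0.4}$, and every algorithm needs $\varepsilon^{-1.3}$ tokens to train it. At width $\varepsilon^{-1}$, only $\varepsilon^{-1}$ tokens are needed. **Width keeps reducing the data requirement long after the approximation error has become negligible.**

Part (iii) says when longer sequences beat more sequences for an optimally trained wide model. It concerns the position-averaged objective, which itself depends on $P$ in Regime II. In Regime I, $H$ is comparable to the stationary covariance, so our rates also hold under stationary evaluation.

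## 4 Related work

**Solvable scaling-law models.** The model, the term $\mathcal A$ and the step-size safeguard are due to Anonymous (2026), who build on Lin et al. (2024; 2025). Chen et al. (2026) prove matching total-risk bounds for untied GD, and note that their allocation is not claimed to be optimal over learning methods. Products of powers of width and training time occur in the loss curves of particular algorithms, such as SGD (Paquette et al., 2024). The term $\mathcal I$ differs in that no algorithm or amount of compute removes it.

**Learning linear operators.** De Hoop et al. (2023) study operators with a known eigenbasis. Jin et al. (2023) show that optimal operator regression regularizes different outputs differently, and the row dependence of our tying weight follows that principle. Mas & Roche (2026) study minimax prediction in functional autoregression. Tu et al. (2024) give finite-dimensional minimax rates for learning from many trajectories.

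**Symmetry and weight tying.** Least squares over symmetric matrices is classical (Higham, 1988). The closest statistical idea we know is in Chen & Sanz-Alonso (2026), who use symmetry and a variance imbalance between matrix entries to learn pseudo-differential operators in a given wavelet basis. Here the basis is unknown, the samples are dependent, and the sketch breaks the symmetry. Sharing input and output embeddings is common in language models (Press & Wolf, 2017; Inan et al., 2017). A shared embedding around a diagonal recurrence gives a symmetric matrix $W^\top DW$, which motivates our terminology. We make no claim about softmax losses.

## 5 Conclusion

The minimax law of the sketched linear RNN has a better data exponent than regression and need not separate into width and data terms. Both effects come from the approximate symmetry between inputs and outputs, and a tied version of gradient descent attains the law.

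Three questions remain: the logarithmic gap at exceptional exponents, adaptation to unknown exponents, and the minimax law for stationary evaluation in Regime II.

# Supplementary Material

## A Preliminaries: tied autoregressive prediction

### A.1 Identities

Let $\mathbf X,\mathbf U,\mathbf Y,\mathbf\Xi$ be the matrices whose $n$ columns are $x_{i,p}$, $u_{i,p}$, $u_{i,p+1}$, $S\xi_{i,p+1}$, each divided by $\sqrt n$. Then $\widehat G=\mathbf U\mathbf U^\top$ and $\widehat C=\mathbf Y\mathbf U^\top$. Put $\widehat E=\mathbf\Xi\mathbf U^\top$. Its summands are martingale differences, so in any orthonormal basis depending only on $S$,

$$\mathbb E[\widehat E_{ij}\widehat E_{il}\mid S]=\Omega_{ii}G_{jl}/n.\tag{2}$$

For any $B^\circ$ depending only on $S$,

$$\mathbf Y=B^\circ\mathbf U+\mathbf D+\mathbf\Xi,\qquad \mathbf D=(SA_*-B^\circ S)\mathbf X,\qquad \mathbb E[\|\mathbf D\|_F^2\mid S]=2\mathcal R(B^\circ).\tag{3}$$

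The function $nh_xx^{\alpha-1-2r}=nx^{-1-2r}+Nx^{\delta-1-2r}$ is decreasing, and its value at $x=k$ lies in $[1,2]$. Hence

$$j^{1-\alpha}/n\le j^{-2r}h_j\quad(j\le k),\qquad k^{1-2r}h_k\asymp k^{2-\alpha}/n\lesssim\mathcal S.\tag{4}$$

The definitions also give $h_\kappa\asymp M/n$, $k\le n_*$, and $\sqrt n\le n_*\le n$. We repeatedly use $\sum_{j>K}j^{-a}h_j\lesssim K^{1-a}h_K$ for $a\ge0$.

### A.2 Proof of Proposition 3.1

*Proof.* The objective $\widehat J$ is convex, and its Hessian has norm at most $\|\widehat G\|+4\|\widehat\Lambda\|$. The safeguard therefore makes $\widehat J(B_t)$ nonincreasing and gives the standard descent inequality

$$2\bar\gamma_t\big(\widehat J(B_t)-\widehat J(B^\circ)\big)\le\|B_{t-1}-B^\circ\|_F^2-\|B_t-B^\circ\|_F^2.$$

Put $\Gamma=\sum_t\bar\gamma_t$ and $\Delta=B_L-B^\circ$. Summing over $t$,

$$\widehat J(B_L)+\frac{\|\Delta\|_F^2}{2\Gamma}\le\widehat J(B^\circ)+\frac{\|B^\circ\|_F^2}{2\Gamma}.\tag{5}$$

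By (3), the squared-loss part of $\widehat J(B_L)-\widehat J(B^\circ)$ equals

$$\tfrac12\|\Delta\|_{\widehat G}^2-\langle\mathbf D,\Delta\mathbf U\rangle-\langle\widehat E,\Delta\rangle
\ \ge\ \tfrac14\|\Delta\|_{\widehat G}^2-\|\mathbf D\|_F^2-\langle\widehat E,\Delta\rangle.$$

The penalty part is at least $\frac14\|\Delta-\Delta^\top\|_{\widehat\Lambda}^2-\|B^\circ-B^{\circ\top}\|_{\widehat\Lambda}^2$. Thus, on $\mathcal E$,

$$c\big(\|\Delta\|_{\mathsf H+\lambda I}^2+\|\Delta-\Delta^\top\|_\Lambda^2\big)\le\langle\widehat E,\Delta\rangle+\|\mathbf D\|_F^2+C\,\mathrm{Bias}.$$

Tying enters through the inequality

$$\min\{\mathsf h_i,\Lambda_i\}\Delta_{ij}^2\le2\Lambda_i(\Delta_{ij}-\Delta_{ji})^2+2\mathsf h_i\Delta_{ji}^2.$$

It shows that the left side above is at least $c'\sum\pi_{ij}\Delta_{ij}^2$, where $\pi_{ij}=\mathsf h_j+\lambda+\min\{\mathsf h_i,\Lambda_i\}$. Young's inequality now gives

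$$\|\Delta\|_G^2\lesssim\sum_{i,j}\pi_{ij}\Delta_{ij}^2\lesssim\sum_{i,j}\frac{\widehat E_{ij}^2}{\pi_{ij}}+\|\mathbf D\|_F^2+\mathrm{Bias}.$$

Take expectations using (2) and (3), and use $\mathcal R(B_L)\le2\mathcal R(B^\circ)+\|\Delta\|_G^2$. □

We also need a bound off the good event. Taking $B^\circ=0$ in (5) gives $\|B_L\|_F^2\le R\|\mathbf Y\|_F^2$ for every sample. Therefore

$$\mathcal R(B_L)\le R\|\mathbf Y\|_F^2\,\mathrm{Tr}\,G+\|SA_*H^{1/2}\|_F^2.$$

In Theorems 3.2 and 3.4 the latent covariances have bounded trace. Gaussian moment bounds then give $\mathbb E\,\mathcal R(B_L)^2\lesssim(1+R)^2$. By Cauchy–Schwarz, every event $\mathcal F$ satisfies

$$\mathbb E[\mathcal R(B_L)\mathbf 1_{\mathcal F}]\lesssim(1+R)\,\mathbb P(\mathcal F)^{1/2}.\tag{6}$$

### A.3 Proof of Theorem 3.2

*Proof.* Work on the sketch event $\mathcal E_S$ and in the coordinates of Lemma E.1, where $G\asymp\mathsf H:=\mathrm{diag}(h_1,\dots,h_M)$. Since $\lambda\asymp h_K$ and $K\le cn_*$, Lemma E.3 gives $\widehat G+\lambda I\asymp\mathsf H+\lambda I$ with conditional probability at least $1-2e^{-cn_*}$.

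Both exponents $(\alpha-2r)/\alpha$ and $(\alpha-2r)/\vartheta$ lie in $(0,1]$. By the Löwner–Heinz theorem, $1/f$ is operator decreasing, so $f$ is operator increasing. Moreover, $f(ct)\asymp f(t)$ and $f(h_i)\asymp i^{2r-\alpha}$. Hence

$$\widehat\Lambda\asymp\Lambda:=\mathrm{diag}(\Lambda_i),\qquad \Lambda_i=\epsilon\min\{i,K\}^{2r-\alpha}.\tag{7}$$

On the same event, $\|\widehat G\|+4\|\widehat\Lambda\|\lesssim1$, so $\sum_t\bar\gamma_t\asymp R$.

Apply Proposition 3.1 with the comparator of Lemma B.2 and average over $S$. Lemmas B.2 and C.1 bound the good-event risk by a constant times

$$K^{1-2r}h_K+\frac1n\sum_{j\le K}j^{1-\alpha}+\mathcal X,$$

where $\mathcal X$ is defined in (8). Lemma C.2 bounds $\mathcal X$ as required.

Finally, $R\le2K^\alpha$ and $K\le\min\{M,n_*\}$. By (6), the remaining events contribute $O(K^\alpha e^{-cK})\lesssim K^{1-2r}h_K$. □

### A.4 Proof of Theorem 3.1

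*Proof.* Apply Theorem 3.2 with $K=\lfloor c\min\{M,k\}\rfloor$. By (4), $K^{1-2r}h_K\lesssim\mathcal A+\mathcal S$, which proves the upper bound. Lemma B.3 and Propositions D.1 and D.2 give $\mathfrak R\gtrsim\mathcal A$, $\mathfrak R\gtrsim\mathcal S$ and $\mathfrak R\gtrsim\mathcal I$. The regime-specific formulas follow by substitution. □

### A.5 Proof of Theorem 3.4

*Proof.* Here $G=H=\sum_{q\ge0}X_q$, where $X_q=A_*^q\Sigma_\xi A_*^q$ and $\mu_j(X_q)\lesssim\rho^{2q}j^{-\alpha}$. Remove the top $\lfloor j/(2(q+1)^2)\rfloor$ eigendirections from each $X_q$. The total rank removed is less than $j$, so Weyl's inequality gives

$$\mu_j(H)\lesssim\sum_q\rho^{2q}(q+1)^{2\alpha}j^{-\alpha}\lesssim j^{-\alpha}.$$

Let $K=\lceil n^{1/(\alpha-1)}\rceil$, so that $\lambda\asymp K^{-\alpha}$. The moving-average representation and Cauchy–Schwarz give

$$\|\mathrm{Cov}(\mathbf U^\top z)\|\le\frac1n\Big(\sum_q\|X_q^{1/2}z\|\Big)^2\le z^\top Vz,\qquad V=\frac2n\sum_q(q+1)^2X_q.$$

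Since $X_q\preceq H$,

$$\mathrm{Tr}\,X_q(H+\lambda I)^{-1}\le\mathrm{Tr}\,X_q(X_q+\lambda I)^{-1}\lesssim\rho^{2q/\alpha}K.$$

Thus $\mathrm{Tr}\,V(H+\lambda I)^{-1}\lesssim K/n$, which tends to zero polynomially because $\alpha>2$. For large $n$, Lemma E.2 gives $\widehat G+\lambda I\asymp H+\lambda I$ outside an event of probability $2e^{-cn/K}$. Inequality (6) handles that event, and it also handles bounded $n$.

Apply Proposition 3.1 in the eigenbasis of $H$, with $\mathsf H=H$ and $\Lambda=H+\lambda I$. Since $\Omega\preceq H$,

$$\mathrm{Var}\le\frac1n\sum_{i,j}\min\{\mu_i(H),\mu_j(H)\}\le\frac2n\sum_jj\,\mu_j(H)\lesssim\frac1n.$$

Take $B^\circ=\Pi A_*\Pi$, where $\Pi$ projects onto the top $\min\{K,d\}$ eigenvectors of $H$. This matrix is symmetric, so $\mathrm{Bias}\le\lambda K\lesssim1/n$. Also $A_*-B^\circ=(I-\Pi)A_*+\Pi A_*(I-\Pi)$ and $A_*HA_*\preceq H$. Hence $\mathcal R(B^\circ)\lesssim\mathrm{Tr}\,(I-\Pi)H\lesssim K^{1-\alpha}\le1/n$. □

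### A.6 Proof of Corollary 3.1

*Proof.* (i) In Regime I, $n=k^{1+2r}$. Suppose first that $2r/\alpha<2-\alpha$. If $M\ge k$, then $\mathcal I\lesssim k^{2r/\alpha}/n\lesssim\mathcal S$. If $M<k$, then $n>M^{1+2r}$, so $\mathcal I\lesssim M^{2r/\alpha-1-2r}\le\mathcal A$. The law is therefore additive.

Suppose instead that $2r/\alpha>2-\alpha$ and that an additive law holds. Letting $n\to\infty$ forces $\phi(M)\lesssim\mathcal A$, and letting $M\to\infty$ forces $\chi(n)\lesssim\mathcal S$. But at $M\asymp k$,

$$\mathcal I\asymp k^{2r/\alpha}/n,\qquad \mathcal A+\mathcal S\lesssim k^{\max\{2-\alpha,0\}}(\log k)/n=o(\mathcal I),$$

which is a contradiction.

(ii) Require each of the three terms to be $O(\varepsilon)$.

(iii) For $M\ge n\ge k$, (4) gives $\mathcal A\lesssim\mathcal S$, and $\mathcal I\le2/n\lesssim\mathcal S$. Thus $\mathfrak R\asymp\mathcal S$. Now substitute $k=n^{1/(1+2r)}\max\{1,(P_*/P)^{1/(1+2r-\delta)}\}$. □

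## B Approximation error and bias

In Sections B.1, B.2 and C we use the event $\mathcal E_S$ and the coordinates of Lemma E.1. Define

$$D(x)=\sum_{j\ge1}\frac{h_j}{h_j+x},\qquad 
\mathcal X=\frac1n\sum_{i\ge1}i^{-\alpha}\min\{K,D(\epsilon i^{2r-\alpha})\}.\tag{8}$$

Integral comparison gives $D(x)\lesssim x^{-1/\alpha}+(Px)^{-1/\vartheta}$ for all $x>0$. In particular, $D(h_i)\lesssim i$.

### B.1 The sketched teacher

For $K\le M/2$, let $T$ and $A$ be the leading $K\times K$ blocks of $S$ and $A_*$. Put $F=TAT^{-1}$, and let $\bar B_K$ be $F$ padded with zeros to size $M\times M$.

**Lemma B.1 (Triangular comparator).** *The matrix $F$ is upper triangular. On $\mathcal E_S$,*

$$\|F\|\lesssim1,\qquad\|F\|_F^2\lesssim K^{1-2r},\qquad\mathcal R(\bar B_K)\lesssim K^{1-2r}h_K.$$

*Moreover, $\mathbb E[F_{ij}^2\mathbf 1_{\mathcal E_S}]\lesssim i^{-2r}/M$ for $i<j$.*

*Proof.* The matrix $T$ is upper triangular with bounded condition number, which gives the claims on the shape and norms of $F$. The first $K$ columns of $\bar B_KS-SA_*$ vanish. By (11),

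$$\mathcal R(\bar B_K)\le\|F\|_F^2\,\|S_{>K}H_{>K}^{1/2}\|^2+\|S_{>K}A_{*,>K}H_{>K}^{1/2}\|_F^2\lesssim K^{1-2r}h_K.$$

For the last claim, $F-A=(TA-AT)T^{-1}$. Hence, for $i<j$,

$$F_{ij}=\sum_{l>i}T_{il}(a_l-a_i)(T^{-1})_{lj}.$$

The entries of $T^{-1}$ in this sum belong to the inverse of the trailing block of $T$ indexed by $(i,K]$. That block is independent of the variables $T_{il}\sim\mathcal N(0,1/M)$, and its inverse has norm at most $C$ on $\mathcal E_S$. Replace $\mathbf 1_{\mathcal E_S}$ by the indicator of this norm bound and condition on the block. The claim follows from $|a_l-a_i|\lesssim i^{-r}$. □

### B.2 A nearly symmetric comparator

**Lemma B.2 (Approximation and bias upper bound).** *Let $\lambda\asymp h_K$, and let $\Lambda$ be as in (7). There is a matrix $B^\circ$, independent of the trajectories, with*

$$\mathbb E[(\mathrm{Approx}+\mathrm{Bias})\mathbf 1_{\mathcal E_S}]\lesssim K^{1-2r}h_K+\mathcal X.$$

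*Proof.* Obtain $B^\circ$ from $\bar B_K$ by deleting the entries $(i,j)$ with $i<j$ and $h_j<\Lambda_i$. Then $\lambda\|B^\circ\|_F^2\lesssim K^{1-2r}h_K$.

Since $G\preceq C\mathsf H$, the deleted part has squared $G$-norm at most $C\sum_{\rm deleted}h_jF_{ij}^2$. Each retained off-diagonal entry contributes $(\Lambda_i+\Lambda_j)F_{ij}^2\le2\Lambda_iF_{ij}^2$ to $\|B^\circ-B^{\circ\top}\|_\Lambda^2$. By Lemma B.1, the expected total of these costs is at most a constant times

$$\sum_{i<j\le K}\frac{i^{-2r}}M\min\{h_j,\Lambda_i\}\le\sum_{i\le K}\frac{i^{-2r}\Lambda_i}M\min\{K,2D(\Lambda_i)\}\le2\mathcal X.$$

The last step uses $\epsilon/M\le1/n$. □

### B.3 Approximation lower bound

The next lemma and its two-block argument are due to Anonymous (2026, Lemma B.2). We include the proof for completeness.

**Lemma B.3.** *For every teacher in $\mathfrak T$, $\mathbb E\inf_B\mathcal R(B)\gtrsim\mathcal A$.*

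*Proof.* In the teacher's eigenbasis, take $I_1=[1,2M]$ and $I_2=((b-2)M,bM]$, where $b$ is a large integer constant. With probability at least $1/2$, both column blocks $S_{I_\ell}$ have all $M$ singular values in $[c,C]$. The errors $e_\ell=\|BS_{I_\ell}-S_{I_\ell}A_{*,I_\ell}\|_F$ then satisfy

$$e_1\ge cM^{1/2-r}-C\|B\|_F,\qquad e_2\ge c\|B\|_F-Cb^{-r}M^{1/2-r}.$$

For large $b$, this gives $e_1+e_2\gtrsim M^{1/2-r}$ for every $B$. The eigenvalues of $H$ on both blocks are $\gtrsim h_M$. □

## C Variance bound

**Lemma C.1 (General variance bound).** *On $\mathcal E_S$, with $\mathsf h_j=h_j$, $\lambda\asymp h_K$ and $\Lambda$ as in (7),*

$$\mathrm{Var}\lesssim\frac1n\sum_{j\le K}j^{1-\alpha}+\mathcal X.$$

*Proof.* Lemma E.1 gives $\Omega_{ii}\lesssim i^{-\alpha}$. Therefore

$$\mathrm{Var}\lesssim\frac1n\sum_ii^{-\alpha}\big(D(\lambda+h_i)+D(\lambda+\Lambda_i)\big).$$

For the first part, $D(\lambda+h_i)\lesssim\min\{i,K\}$ and $\sum_ii^{-\alpha}\min\{i,K\}\lesssim\sum_{j\le K}j^{1-\alpha}$. The second part is $O(\mathcal X)$, because $D(\lambda)\lesssim K$ and $\Lambda_i\ge\epsilon i^{2r-\alpha}$. □

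**Lemma C.2 (Cost of the asymmetry).** *For nonexceptional exponents and $K\le\min\{M,n\}$,*

$$\mathcal X\lesssim\frac{1+\kappa}n+\frac{K^{2-\alpha}}n+K^{1-2r}h_K.$$

*For exceptional exponents, the first term is multiplied by $\log n$.*

*Proof.* By the bound on $D$, it suffices to estimate

$$\mathcal X'=\frac1n\sum_ii^{-\alpha}\min\{K,\kappa'i^{p}\},\qquad \kappa'=(\omega/\epsilon)^{1/s},\qquad p=\frac{\alpha-2r}s,$$

for $(s,\omega)=(\alpha,1)$ and $(s,\omega)=(\vartheta,1/P)$. In both cases $\kappa'\le1+\kappa$ and $0<p\le1$. Let $x>0$ solve $\kappa'x^p=K$.

If $p<\alpha-1$, then $\sum_ii^{p-\alpha}$ converges, so $\mathcal X'\lesssim\kappa'/n$.

If $p=\alpha-1$, splitting the sum at $x$ gives $\mathcal X'\lesssim\kappa'\log(2+x)/n\lesssim(1+\kappa)(\log n)/n$.

If $p>\alpha-1$, the summand is decreasing and integrable at zero. Comparison with its integral gives $\mathcal X'\lesssim Kx^{1-\alpha}/n$. When $x\ge K$, this is at most $K^{2-\alpha}/n$. When $x<K$, use $x^{2r-\alpha}=\omega K^{-s}/\epsilon\le h_K/\epsilon$ and $\epsilon n=\min\{M,n\}\ge K$ to get

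$$\frac{Kx^{1-\alpha}}n\le x^{1-2r}h_K\frac K{\epsilon n}\le K^{1-2r}h_K.\qquad□$$

## D Lower bounds

### D.1 The statistical term

**Proposition D.1.** $\mathfrak R\gtrsim\mathcal S$.

*Proof.* Split the latent coordinates into blocks $[m,2m)$, $m=1,2,4,\dots$, truncating the last block at $d$. On block $m$, set

$$\Sigma_\xi=m^{-\alpha}I,\qquad\Sigma_0=m^{-\theta}I,\qquad A_*=\tfrac\rho2m^{-r}I+\eta_mZ_m.$$

Here $Z_m$ is a symmetric sign matrix. Take $\eta_m^2=c_1m^{-\alpha}/(nh_m)$ for $m\le\min\{k,M/4\}$, and $\eta_m=0$ for the other blocks.

For uniformly random signs, the standard norm bound for symmetric sign matrices (Vershynin, 2018, Section 4.4) gives $\mathbb P(\|Z_m\|>C\sqrt m)\le e^{-m}/4$. Hence at least three quarters of all sign patterns satisfy $\|Z_m\|\le C\sqrt m$ on every perturbed block. Call these patterns good.

By (4), $m\eta_m^2\le c_1m^{-2r}$. For small $c_1$, a good pattern therefore has $\|\eta_mZ_m\|\le\frac\rho4m^{-r}$. The covariances are scalar on each block, so the resulting teacher belongs to $\mathfrak T$. Its $H$ is block diagonal and comparable to $h_mI$ on block $m$.

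Give the learner $S$ and the full latent trajectories. If two good patterns differ in one free sign in block $m$, their Kullback–Leibler divergence is

$$\frac n2\|\Sigma_\xi^{-1/2}(A_*-A_*')H^{1/2}\|_F^2\le Cn\,m^\alpha\eta_m^2h_m=Cc_1\le\frac12.$$

Let $U$ be the union of the perturbed blocks. Since $|U|\le M/2$, with probability at least $1/2$ the matrix $S_U$ has a left inverse $S_U^+$ of bounded norm. On this event, $\widetilde A=S_U^+\widehat BS_U$ satisfies

$$\mathcal R(\widehat B)\gtrsim\sum_{i,j\in U}h_j\big(\widetilde A_{ij}-(A_*)_{ij}\big)^2.$$

Each block has at least $m^2/2$ free signs, so Lemma E.4 yields

$$\mathfrak R\gtrsim\sum_mm^2h_m\eta_m^2\gtrsim\frac1n\sum_{j\le\min\{k,M/4\}}j^{1-\alpha}.$$

By (4), the remaining part of $\mathcal S$ is at most $\sum_{j>M/4}j^{-2r}h_j\lesssim\mathcal A$. Lemma B.3 covers it. □

### D.2 The interaction term

**Proposition D.2.** $\mathfrak R\gtrsim\mathcal I$.

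*Proof.* If $\kappa$ is bounded by a constant, then $\mathcal I\lesssim1/n\le\mathcal S$. If $\kappa>M$, then $\mathcal I\asymp\kappa h_\kappa/M\le h_M\le\mathcal A$. We may therefore assume that $q=\lceil\kappa\rceil$ is large and at most $M$. Let $J=(q,2q]$, with coordinate projection $\Pi_J$. Fix any admissible eigenvalues. Then $a_1-a_j\ge c$ for $j\in J$.

**The prior.** Draw the eigenbasis $O$ from Haar measure. Then $\widetilde S=SO$ is a Gaussian sketch independent of $O$. We write latent states in the eigenbasis, so that $u=\widetilde Sx$ and the risk depends only on $\widehat B$ and $\widetilde S$.

Let $s_1$ be the first column of $\widetilde S$, and put

$$v=s_1/\|s_1\|,\qquad t=\widetilde S^\top v,\qquad S^\perp=(I-vv^\top)\widetilde S.$$

Thus $\widetilde S=vt^\top+S^\perp$. Given $(s_1,S^\perp)$, the coordinates $t_j$, $j\ge2$, are independent $\mathcal N(0,1/M)$.

Let $\mathcal W$ be the space of vectors supported on $(q,d]$ and annihilated by $S^\perp$. It is a uniformly random subspace of codimension $M-1$ in $\mathbb R^{d-q}$. Let $w_1,\dots,w_q\in\mathcal W$ be leading orthonormal eigenvectors of $\Pi_{\mathcal W}\Pi_J\Pi_{\mathcal W}$. The vectors $\Pi_Jw_l$ are mutually orthogonal, and

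$$\mathbb E\sum_l\|\Pi_Jw_l\|^2=q\Big(1-\frac{M-1}{d-q}\Big)\ge\frac q2.$$

Write $t=t'+\sum_l\omega_l\tau_lw_l$, where $t'$ is orthogonal to every $w_l$, $\tau_l\ge0$, and $\omega_l\in\{\pm1\}$. Call $l$ active if $c_1\le M\tau_l^2\le2c_1$. This has a fixed probability $p_1>0$, independently of the $w_l$. Let $\mathcal F$ be the event

$$\|s_1\|\ge\tfrac12,\qquad\|\Pi_Jt'\|^2+\sum_l\tau_l^2\le C_1.$$

The second quantity has mean at most $2q/M\le2$. For large $C_1$ and $M$, we therefore have $\mathbb P(\mathcal F^c)\le p_1/4$, and so

$$\mathbb E\Big[\mathbf 1_{\mathcal F}\sum_{l\ \rm active}\|\Pi_Jw_l\|^2\Big]\ge\frac{p_1q}4.\tag{9}$$

Condition on $s_1$, $S^\perp$, $t'$, all $\tau_l$, and the inactive signs. These determine $\mathcal F$, which we now assume. The active signs remain independent and uniform.

**Indistinguishability.** Flipping $\omega_l$ replaces $\widetilde S$ by $\widetilde S(I-2w_lw_l^\top)$. By Haar invariance, the law of $S=\widetilde SO^\top$ is unchanged. Given $\widetilde S$, the matrix $S$ is also independent of the tokens. It therefore contributes nothing to the divergence between the two cases.

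Reveal all latent coordinates except the first. The only remaining observations are

$$v^\top u_{i,p}=\|s_1\|(x_{i,p})_1+\sum_{j\ge2}t_j(x_{i,p})_j.$$

The first coordinate is a scalar autoregression, independent of the revealed ones. Its covariance over time is at least $\frac14\min\{\sigma_{\xi,1},\sigma_{0,1}\}I$. The flip shifts the conditional means by $\pm2\tau_l\langle w_l,x_{i,p}\rangle$. Since $w_l$ is supported beyond $q$, the divergence is at most

$$C\tau_l^2\sum_{i\le N}\sum_{p\le P}\mathbb E\langle w_l,x_{i,p}\rangle^2\le C'\tau_l^2nh_q\le C''c_1.$$

These constants do not depend on $C_1$. Choose $c_1$ first, so that the bound is at most $1/2$.

**The loss.** Put $b=\widehat B^\top v$ and $b_0=\langle b,v\rangle$. For $j\in J$, define the estimate

$$\widehat t_j=-\frac{(S^{\perp\top}b)_j}{a_1-a_j}.$$

The row vector $v^\top(\widehat B\widetilde S-\widetilde SA_*)$ has first entry $(b_0-a_1)\|s_1\|$. For $j\in J$, its $j$-th entry is

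$$(a_1-a_j)(t_j-\widehat t_j)+(b_0-a_1)t_j.$$

The first entry gives $(b_0-a_1)^2\lesssim\mathcal R(\widehat B)$. On $\mathcal F$ we also have $\|\Pi_Jt\|^2\le2C_1$. Consequently, $h_q\|\Pi_Jt-\widehat t\,\|^2\lesssim\mathcal R(\widehat B)$.

Project onto the orthogonal vectors $\Pi_Jw_l$. Bessel's inequality gives

$$\mathcal R(\widehat B)\gtrsim h_q\sum_{l\ \rm active}\tau_l^2\|\Pi_Jw_l\|^2(\widehat\omega_l-\omega_l)^2,$$

where each $\widehat\omega_l$ is a function of the observations and the conditioned variables. Apply Lemma E.4 conditionally, and then use (9). The Bayes risk is at least $c\,qh_q/M\asymp\kappa/n$. □

### D.3 Proof of Theorem 3.3

*Proof.* Let $k_0=\lceil\max\{n^{1/\beta_\alpha},N^{1/\beta_\vartheta}\}\rceil$. Then $k_0^{-2r}h_{k_0}\asymp1/n$, and the claimed bound is of order $k_0/n$. Also $k_0\to\infty$ and $k_0/n_*\to0$ as $n\to\infty$.

We choose large constants $C_0$ and then $C_1$. If $M\le C_1k_0$, Lemma B.3 proves the claim. Assume $M>C_1k_0$, fix a sketch in $\mathcal E_S$, and use the coordinates of Lemma E.1. In this proof, put $\lambda=C_0h_{k_0}$.

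The output is $B=\widehat Cg(\widehat G)$, where $g(s)=(1-\psi(s))/s$ and $\psi(s)=\prod_t(1-\bar\gamma_ts)$. With $\nu=1/\sum_t\bar\gamma_t$, these filters satisfy

$$0\le\psi(s)\le\frac\nu{s+\nu},\qquad\frac1{s+\nu}\le g(s)\le\frac1\nu\qquad(0\le s\le\|\widehat G\|).$$

**An event common to all schedules.** Let $W=(G+\lambda I)^{-1/2}$, $Q=WGW$, and $z=W\widehat E^\top e_1$, where $e_1$ is the first coordinate vector. By (2),

$$\mathbb E\,z^\top Qz=\frac{\Omega_{11}\mathrm{Tr}\,Q^2}n\gtrsim\frac{k_0}{C_0^2n},\qquad\mathbb E\|z\|^2\lesssim\frac{k_0}n.$$

The variable $z^\top Qz$ is a sum of squares of quadratic polynomials in Gaussians. Hypercontractivity bounds its second moment by $81$ times its squared mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/324$.

Let $\Pi$ project onto the coordinates beyond $k_0$. Let $\bar B=\bar B_{\lfloor M/2\rfloor}$, and define $\mathbf D$ by (3) with $B^\circ=\bar B$. Triangularity shows that $\Pi$ annihilates the first $k_0$ columns of $S$. By (2), (3), (11), Lemma B.1, Markov's inequality and Lemma E.3, the following hold jointly with probability at least $0.999$:

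$$\begin{gathered}
\|z\|^2\lesssim\frac{k_0}n,\qquad\|\Pi SA_*\mathbf X\|_F^2\lesssim\frac{k_0}n,\qquad\|\Pi\widehat E\Pi\|_F^2\lesssim\frac{k_0h_{k_0}}n,\qquad\|\mathbf D\|_F^2\lesssim\mathcal A,\\
\widehat G\preceq CG,\qquad\|\mathsf E\|=o(1),\quad\text{where }\mathsf E=W(\widehat G-G)W.
\end{gathered}\tag{10}$$

The constants do not depend on $C_0$ or $C_1$. Work on the intersection of the two events, which has probability at least $1/500$.

**Short horizons: $\nu\ge\lambda$.** The matrix $BSH^{1/2}$ differs by rank at most $3k_0$ from

$$\Pi\widehat C\Pi\,g(\widehat G)\,\Pi SH^{1/2}.$$

Both $\|\Pi\mathbf U\|^2$ and $\|\Pi SH^{1/2}\|^2$ are $O(h_{k_0})$. Since $\widehat C=\widehat E+SA_*\mathbf X\mathbf U^\top$, (10) bounds the Frobenius norm of the displayed matrix by $CC_0^{-1}\sqrt{k_0/n}$.

On the other hand, the first $4k_0$ columns of $SA_*H^{1/2}$ have smallest singular value $\gtrsim k_0^{-r}h_{k_0}^{1/2}\asymp n^{-1/2}$. By the Eckart–Young theorem, $SA_*H^{1/2}$ is at Frobenius distance at least $c\sqrt{k_0/n}$ from every matrix of rank at most $3k_0$. For large $C_0$, it follows that $\mathcal R(B)\gtrsim k_0/n$.

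**Long horizons: $\nu<\lambda$.** We have

$$B-\bar B=\widehat Eg(\widehat G)+\mathbf D\mathbf U^\top g(\widehat G)-\bar B\psi(\widehat G).$$

Consider the squared $\widehat G$-norm of the first row of each term. For the first term, the bound $g(s)\ge1/(s+\lambda)$ shows that it is at least

$$z^\top(I+\mathsf E)^{-1}(Q+\mathsf E)(I+\mathsf E)^{-1}z\ \ge\ z^\top Qz-C\|\mathsf E\|\|z\|^2\ \gtrsim\ \frac{k_0}{C_0^2n}.$$

For the second term it is at most $\|\mathbf D\|_F^2\lesssim\mathcal A\lesssim C_1^{1-\beta_\vartheta}k_0/n$. For the third it is at most $\|\bar B\|^2\lambda\lesssim C_0k_0^{2r}/n=o(k_0/n)$.

For large $C_1$ and $n$, the first term dominates. Since $\widehat G\preceq CG$, we obtain $\|B-\bar B\|_G^2\gtrsim k_0/(C_0^2n)$. Finally,

$$\sqrt{2\mathcal R(B)}\ge\|B-\bar B\|_G-\sqrt{2\mathcal R(\bar B)},$$

and $\mathcal R(\bar B)\lesssim\mathcal A$ is negligible for large $C_1$. Thus $\mathcal R(B)\gtrsim k_0/n$ for every schedule on an event of probability bounded below. □

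## E Auxiliary lemmas

By rotational invariance of the sketch, we may take the teacher to be diagonal. Apply Gram–Schmidt to the columns of $S$, in order, and use the resulting basis of $\mathbb R^M$. The algorithms and the risk are equivariant under this change of coordinates. Now $S_{ij}=0$ for $i>j$. By the Bartlett decomposition, the leading square block of $S$ has independent entries, distributed as $\mathcal N(0,1/M)$ above the diagonal.

**Lemma E.1 (Simultaneous diagonal form of the sketch).** *There is an event $\mathcal E_S$ of probability at least $1-Ce^{-cM}$ on which the first $\lfloor M/2\rfloor$ columns of $S$ have singular values in $[c,C]$ and, in these coordinates,*

$$G\asymp\mathrm{diag}(h_j),\qquad\Omega\asymp\mathrm{diag}(j^{-\alpha}),\qquad S(\Sigma_\xi+\Sigma_0)S^\top\asymp\mathrm{diag}(j^{-\vartheta}).$$

*On the same event, for all $1\le K\le M/2$,*

$$\|S_{>K}H_{>K}^{1/2}\|^2\lesssim h_K,\qquad\|S_{>K}A_{*,>K}H_{>K}^{1/2}\|_F^2\lesssim K^{1-2r}h_K.\tag{11}$$

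*Proof.* Put $m=\lfloor M/2\rfloor$. The singular-value claim is the standard estimate for rectangular Gaussian matrices. Let $\mathsf W=\mathrm{diag}(w_j)$, where $w_j$ is any of $h_j$, $j^{-\alpha}$, $j^{-\vartheta}$. Each sequence satisfies $(i/j)^\alpha\le w_j/w_i\le i/j$ for $i\le j$.

We claim that every upper triangular $m\times m$ matrix $X$ satisfies

$$\|\mathsf W_{\le m}^{-1/2}X\mathsf W_{\le m}^{1/2}\|\lesssim\|X\|.$$

Split the indices into dyadic blocks. After conjugation, the $\ell$-th block superdiagonal has norm at most $C2^{-\ell/2}\|X\|$. Summing over $\ell\ge0$ proves the claim. Applying it to the leading block $T$ of $S$ and to $T^{-1}$ gives $T\mathsf W_{\le m}T^\top\asymp\mathsf W_{\le m}$.

For the remaining columns, Chevet's inequality and Gaussian concentration give, with probability at least $1-e^{-cM}$,

$$\|S_{>m}\mathsf W_{>m}^{1/2}\|^2\lesssim w_m+\frac1M\sum_{j>m}w_j\lesssim w_M.$$

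The next $2M$ columns have smallest singular value at least $c$, with the same probability. Hence $S_{>m}\mathsf W_{>m}S_{>m}^\top\asymp w_MI$. Adding the two parts gives $S\mathsf WS^\top\asymp\mathrm{diag}(w_1,\dots,w_M)$.

For (11), split the columns into $(K,m]$ and $(m,d]$. On the first part, $S$ has bounded norm. On the second, use $S_{>m}H_{>m}S_{>m}^\top\preceq Ch_MI$ and $a_j\lesssim M^{-r}$. □

**Lemma E.2 (Relative covariance concentration).** *Let $\mathbf U$ be a centered jointly Gaussian matrix, and put $\widehat G=\mathbf U\mathbf U^\top$ and $G=\mathbb E\widehat G$. Suppose $\|\mathrm{Cov}(\mathbf U^\top z)\|\le z^\top Vz$ for all $z$. Let $\lambda\ge0$ with $G+\lambda I\succ0$, put $W=(G+\lambda I)^{-1/2}$, and suppose $\mathrm{Tr}(WVW)\lesssim1$. For $0<t\le1$, with probability at least $1-2\exp(-ct^2/\|WVW\|)$,*

$$\|W(\widehat G-G)W\|\le C\sqrt{\mathrm{Tr}(WVW)}+t.$$

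*Proof.* We use Theorem 3.1 of Krahmer et al. (2014). Let $\mathcal M$ be a set of matrices with Frobenius radius $d_F$, operator-norm radius $d_o$, and Talagrand functional $\gamma_2$ in the operator norm. For a standard Gaussian vector $\mathsf g$, that theorem gives

$$\sup_{X\in\mathcal M}\big|\|X\mathsf g\|^2-\|X\|_F^2\big|\le C\big(\gamma_2(\gamma_2+d_F)+d_Fd_o\big)+t,$$

except with probability

$$2\exp\Big(-c\min\Big\{\frac{t^2}{d_o^2(\gamma_2+d_F)^2},\frac t{d_o^2}\Big\}\Big).$$

Write $\mathbf U^\top Wv=X_v\mathsf g$, with $X_v$ linear in $v$, and take $\mathcal M=\{X_v:\|v\|\le1\}$. Then $d_F\le1$ and $\|X_v\|\le\|V^{1/2}Wv\|$. Thus $d_o^2\le\|WVW\|$. By the majorizing measure theorem (Talagrand, 2014), $\gamma_2$ is at most a constant times the Gaussian width of the ellipsoid $\{V^{1/2}Wv:\|v\|\le1\}$. That width is at most $\sqrt{\mathrm{Tr}(WVW)}$. □

**Lemma E.3 (Covariance event for sketched trajectories).** *Fix a sketch in $\mathcal E_S$ and an integer $1\le K\le\min\{M,n_*\}$. Suppose either $\lambda\ge h_K/2$, or $K=M$ and $\lambda=0$. For $0<t\le1$, with probability at least $1-2e^{-ct^2n_*}$,*

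$$\|(G+\lambda I)^{-1/2}(\widehat G-G)(G+\lambda I)^{-1/2}\|\le C\sqrt{K/n_*}+t.$$

*Proof.* The latent coordinates are independent scalar autoregressions. The covariance over time of the $j$-th has norm at most $(\sigma_{\xi,j}+\sigma_{0,j})/(1-\rho)^2$. By Lemma E.1, we may take $V=Cn^{-1}\mathrm{diag}(j^{-\vartheta})$ in Lemma E.2. Since $j^{-\vartheta}/h_j\le\min\{j^\delta,P\}$,

$$\|WVW\|\lesssim\frac{\min\{K^\delta,P\}}n\le\frac1{n_*},\qquad
\mathrm{Tr}(WVW)\lesssim\frac1n\sum_{j\le M}\frac{j^{-\vartheta}}{h_j+\lambda}\lesssim\frac K{n_*}.\qquad□$$

The last lemma is Assouad's argument (Tsybakov, 2009), restricted to most of a hypercube.

**Lemma E.4.** *Let $\mathcal G\subseteq\{\pm1\}^q$ contain at least three quarters of the vertices. Suppose the laws $\mathbb P_\omega$ of adjacent vertices in $\mathcal G$ have Kullback–Leibler divergence at most $1/2$. For all real-valued estimators $\widehat\omega_l$ and all weights $w_l\ge0$,*

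$$2^{-q}\sum_{\omega\in\mathcal G}\mathbb E_\omega\sum_lw_l(\widehat\omega_l-\omega_l)^2\ge\frac14\sum_lw_l.$$

*Proof.* In each direction $l$, at least $2^{q-2}$ edges have both endpoints in $\mathcal G$. By Pinsker's inequality, the two laws on such an edge are within total variation distance $1/2$. Since $(x-1)^2+(x+1)^2\ge2$, their two risks for coordinate $l$ sum to at least $1$. Sum over edges and directions. □
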